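\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Model-based Reinforcement Learning and Self-concordance:\\ Regret Bounds for Physical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning when the equations of motion are linear in $d$ unknown parameters but their solution is not.
Robots with unknown inertia, elastic structures and electrical networks are of this kind, and the eluder dimension of such systems can be exponential in $d$.
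We prove that \emph{posterior sampling for reinforcement learning} (PSRL) has expected regret $\tilde O(d\sqrt m)$ over $m$ episodes whenever the negative log-likelihood is \emph{self-concordant}, for every prior and every episode reward in $[0,1]$.
This covers all systems that minimize a convex, linearly parameterized energy under Gaussian forcing, including rigid contact when contact forces are observed.
The rate is optimal, and the horizon, stiffness and condition number appear only inside a logarithm.
For arbitrary log-concave forcing the regret remains $\sqrt m$ times a polynomial in the dimensions and horizon, up to logarithms.
If contact forces are hidden, every algorithm can need exponentially many episodes.
\end{abstract}

\section{Introduction}

A model-based agent fits a model of its environment and plans against that model.
Because its plans determine its data, a model that is easy to fit may still be hard to learn to control.
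We ask which families of dynamics can be learned with regret governed by their number of parameters.

Osband and Van Roy \cite{ovr} gave a general sufficient condition.
Their bound for PSRL \cite{strens,orv} involves a covering number, a Lipschitz constant for future values and a vector-valued version of the eluder dimension \cite{rvr13}.
They evaluated this dimension for finite, linear, quadratic and generalized linear classes.
Much sharper results are now available for finite MDPs, for linear mixtures of known kernels, and for Gaussian transitions whose mean is linear in known features \cite{ayoub,zhougu,kakade,goo}.
In these settings the \emph{prediction} of the next state is linear in the unknown parameter.

Less is known beyond them.
A single rectified linear unit already has exponential eluder dimension \cite{dong,li}.
Bounds for exponential families depend polynomially on a ratio of curvatures \cite{chowdhury}, and bounds for general parametric dynamics assume persistent excitation \cite{muehlebach}.
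General frameworks express regret through a complexity measure built on Hellinger distance \cite{foster,agarwal,wang}, which must then be bounded for the class at hand.

Physical systems are usually linear in a different sense.
The equations of motion of a robot are linear in its inertial parameters \cite{atkeson}, a fact on which adaptive tracking control is built \cite{slotine}.
To predict the next state, however, one must invert an unknown matrix and resolve contacts.
We show that even a well-conditioned chain of springs has exponential eluder dimension.
To our knowledge, no regret bound polynomial in the number of parameters was known for this family of systems with general rewards and without an excitation assumption.

In this paper we prove such a bound for unmodified PSRL.
Under Gaussian forcing it has the optimal order, and it follows from one property of the model: self-concordance of the negative log-likelihood \cite{nn}.
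Finite MDPs, linear mixtures and linear-Gaussian models have the same property.
We then extend the result to every log-concave noise law, and show by example that it fails when contact forces are hidden.
We make no continuity assumption on rewards, policies or values.

Our reduction from regret to a decoupling inequality follows \cite{rvr16,zhang,agarwal}.
The new step is to prove that inequality for these models, with no condition number.
Self-concordance has been used to analyse estimators from independent data \cite{ostrovskii}.
The generalized self-concordance used for logistic bandits \cite{faury} is a different condition, under which a curvature constant remains in the regret.

\section{Problem formulation}

We work with a family of MDPs of horizon $\tau$, indexed by a bounded open convex set $\Theta\subseteq\Real^d$.
The state and action spaces are standard Borel, the initial distribution is known, and all maps are assumed jointly measurable.
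Under parameter $\theta$ the next state has density $p_\theta(s'|s,a)$ with respect to a $\sigma$-finite kernel $\lambda(ds'|s,a)$ that does not depend on $\theta$.

A policy $\mu$ maps the observations made so far in an episode to an action.
It induces a law $P^\mu_\theta$ for the trajectory $z=(s_1,a_1,\dots,s_{\tau+1})$.
With respect to a measure that depends only on $\mu$, this law has density
$$L_\theta(z)=\prod_{i=1}^\tau p_\theta(s_{i+1}|s_i,a_i).$$
The reward of an episode is a known function $R(z)\in[0,1]$, and $V^\theta_\mu$ is its mean under $P^\mu_\theta$.
A reward with unknown law can be included as a coordinate of the state.

A planner assigns a policy $\mu^\theta$ to each $\theta$.
If the true parameter is $\theta^*$ and the agent uses policies $\mu_1,\dots,\mu_m$, then
$${\rm Regret}(m):=\sum_{k=1}^m\Delta_k,\qquad \Delta_k:=V^{\theta^*}_{\mu^{\theta^*}}-V^{\theta^*}_{\mu_k}.$$
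This is the usual regret when the planner is optimal.
Our bounds for PSRL hold for any planner.
We take $m\ge2$ and write $H_k$ for the history before episode $k$.

We write $\|x\|_A^2=x^TAx$ for $A\succeq0$ and $x\wedge y=\min(x,y)$.
Total variation distance is $\TV$, and squared Hellinger distance is $h^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$.
We use the standard inequalities $h^2\le\TV\le\sqrt2\,h$ and $2h^2\le{\rm KL}$.
The letters $c,C$ denote universal positive constants.

\section{Main results}

PSRL draws one model from the posterior in each episode and follows the plan for that model.

\begin{algorithm}[H]
\caption{Posterior sampling for reinforcement learning \cite{strens,orv}}
\begin{algorithmic}[1]
\State \textbf{Input:} a prior $\phi$ on $\Theta$
\For{$k=1,\dots,m$}
\State draw $\theta_k\sim\phi(\cdot|H_k)$
\State run $\mu_k=\mu^{\theta_k}$ and record the trajectory $z_k$
\EndFor
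\end{algorithmic}
\end{algorithm}

Let $N$ be the size of the smallest subset of $\Theta$ that covers $\Theta$ to radius $1/m^2$ in the pseudometric $\sup_\mu\TV(P^\mu_\theta,P^\mu_{\theta'})$.
We write
$$\iota:=4+\log N .$$
If the transition law is Lipschitz in $\theta$, then $\iota=\tilde O(d)$ and the Lipschitz constant appears only inside the logarithm.
We call the family \emph{self-concordant} if $-\log p_\theta(s'|s,a)$ is a self-concordant function of $\theta$, as defined in Section \ref{sec: sc}.

\begin{theorem}[Expected regret for self-concordant families]
\label{thm: main}
For every self-concordant family and every prior $\phi$, if $\theta^*\sim\phi$ then PSRL satisfies
$$\Exp[{\rm Regret}(m)]\le140\sqrt{d\,\iota\,m}.$$
\end{theorem}

Our main application is to systems whose motion is defined by a balance of forces.

\begin{mydef}[Variational system]
\label{def: var}
For each $x=(s,a)$, let the energy $\Ec_\theta(x,\cdot):\Real^n\to\Real$ be affine in $\theta$.
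For $\theta\in\Theta$, let it be $C^2$ and strongly convex, with a modulus that may depend on $\theta$ and $x$.
Let $\Phi(x,\cdot):\Real^n\to(-\infty,\infty]$ be a known proper closed convex function.
At each step an independent random force $w$ is drawn from a known density $\nu$, and
$$y=\arg\min_{y'}\big\{\Ec_\theta(x,y')+\Phi(x,y')-\langle w,y'\rangle\big\},\qquad f=w-\nabla\Ec_\theta(x,y).$$
The next state is a known function of $(x,y,f)$ that includes the response $y$ and the reaction force $f$.
\end{mydef}

Derivatives of $\Ec_\theta$ are taken in $y$.
The function $\Phi$ represents hard constraints and dry friction.
When $\Phi=0$ we have $f=0$, so only $y$ needs to be observed.
The dependence on $x$ is arbitrary.
Examples include networks of nonlinear springs or resistors with unknown coefficients, and implicit time steps for convex gradient flows.
The choice $\Ec_\theta=\frac12\|y\|^2-\langle\theta\varphi(x),y\rangle$ gives the familiar model $y=\theta\varphi(x)+w$.

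\begin{corollary}[Variational systems with Gaussian forcing]
\label{cor: var}
Theorem \ref{thm: main} applies to every variational system with $w\sim\mathcal N(0,I)$.
Suppose further that $\Theta$ lies in the unit ball and that, for some $B\ge1$ and all $\theta,\theta',x$,
$$\Exp_\theta\|\nabla\Ec_{\theta'}(x,y)-\nabla\Ec_\theta(x,y)\|^2\le B^2\|\theta'-\theta\|^2,\qquad
\pm(\nabla^2\Ec_{\theta'}-\nabla^2\Ec_\theta)\preceq B\|\theta'-\theta\|\,\nabla^2\Ec_\theta .$$
Then $\Exp[{\rm Regret}(m)]\le C\,d\sqrt{m\log(Bn\tau m)}$.
\end{corollary}

\begin{corollary}[Robots with unknown inertia]
\label{cor: robot}
Consider a robot with $k$ rigid links, known geometry, unknown inertial parameters and standard Gaussian torque noise.
From position $q$, velocity $\dot q$ and torque $a$, let its next velocity $y$ follow Definition \ref{def: var} with
$$\Ec_\theta=\frac1{2\,\delta t}(y-\dot q)^T\mathcal I_\theta(q)(y-\dot q)+\langle b_\theta(q,\dot q)-a,\,y\rangle ,$$
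and let $q'=q+y\,\delta t$.
Here $\mathcal I_\theta$ is the inertia matrix, $b_\theta$ collects Coriolis and gravity terms, and $\Phi$ encodes convex contact constraints \cite{anitescu} and speed limits.
Suppose that positions, velocities and torques lie in compact sets, and that $\mathcal I_\theta\succ0$ on the closure of $\Theta$.
Then $\Exp[{\rm Regret}(m)]=\tilde O(k\sqrt m)$.
\end{corollary}
\begin{proof}
Both $\mathcal I_\theta$ and $b_\theta$ are continuous and are linear in ten parameters per link \cite{atkeson}.
After rescaling $\Theta$, compactness gives a finite $B$ in Corollary \ref{cor: var}.
\end{proof}

Uniform, Laplace and truncated Gaussian noise do not give self-concordant likelihoods.
Our second theorem covers all of them.

\begin{theorem}[Variational systems with log-concave forcing]
\label{thm: lc}
For every variational system whose noise density $\nu$ is log-concave and every prior $\phi$, if $\theta^*\sim\phi$ then PSRL satisfies
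$$\Exp[{\rm Regret}(m)]\le C\,d\,(n\tau\log m)^{3/2}\sqrt{\iota\,m}.$$
\end{theorem}

The next result shows that the rate in Corollary \ref{cor: var} is optimal, that it does not follow from the eluder dimension, and that observing $f$ is necessary.

\begin{theorem}[Lower bounds]
\label{thm: lower}
Each of the following holds for some variational system with Gaussian forcing and $\tau=1$ that satisfies Corollary \ref{cor: var} with $B$ polynomial in $d$.
\begin{enumerate}
\item[(a)] Given $m\ge d^2$, every algorithm has expected regret at least $c\,d\sqrt m$ for some $\theta^*$.
\item[(b)] For large $d$, the mean transition functions have eluder dimension at least $\lfloor e^{(d-1)/64}\rfloor$ at every precision $\epsilon\le1/3$.
The system is a chain of linear springs with condition number at most $6d^2$.
\item[(c)] There is a prior under which every algorithm that observes $y$ but not $f$ has expected regret at least $m/4$ for all $m\le e^{d/16}/4$.
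\end{enumerate}
\end{theorem}

In (c) the reward depends only on $y$, so the bound also applies to agents that learn only from rewards or values of the next state.
The likelihood of $y$ in that example is log-concave in $\theta$.
Self-concordance in Theorem \ref{thm: main} therefore cannot be weakened to convexity.

Appendix \ref{app: opt} gives an optimistic variant that attains both upper bounds, up to constants, for every fixed $\theta^*$.
For PSRL itself, a log-concave prior makes every posterior log-concave in both theorems.
Its sampling step is then an instance of log-concave sampling \cite{lovasz}.

\section{Self-concordance}
\label{sec: sc}

Self-concordance limits how fast curvature can change, in the units set by that curvature.
It is invariant under affine changes of parameter, which is why no condition number will arise.

\begin{mydef}[Self-concordant family]
A convex $C^3$ function $\psi$ on an open convex set is self-concordant if $|D^3\psi[u,u,u]|\le2(D^2\psi[u,u])^{3/2}$ at every point and in every direction $u$.
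A family of MDPs is self-concordant if, for all $(s,a)$ and $\lambda$-almost all $s'$, the function $\theta\mapsto-\log p_\theta(s'|s,a)$ is finite and self-concordant on $\Theta$.
\end{mydef}

Convex quadratics, $-\log x$ on $x>0$, and $-\log\det X$ on $X\succ0$ are self-concordant.
The property is preserved by sums and affine substitutions \cite{nn}.
In particular it passes from one transition to $-\log L_\theta(z)$, with no loss in $\tau$.

\begin{lemma}[Self-concordance on a segment]
\label{lem: seg}
Let $\psi$ be self-concordant on an interval containing $[0,1]$, and let $r=\sqrt{\psi''(0)}$. Then
$$J:=\tfrac12\psi(0)+\tfrac12\psi(1)-\psi(\tfrac12)\ \ge\ \tfrac1{32}(1\wedge r^2).$$
If $r\le1/2$, then $|\psi(1)-\psi(0)-\psi'(0)|\le r$.
\end{lemma}
\begin{proof}
If $\psi''$ vanishes somewhere, it vanishes everywhere by Gr\"onwall's inequality, and both claims hold.
Otherwise $(\psi'')^{-1/2}$ is $1$-Lipschitz.
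Thus $\psi''\ge r^2/(1+r)^2\ge(1\wedge r^2)/4$ on $[0,1]$, and the first claim follows from $J=\frac12\int_0^1\min(t,1-t)\psi''(t)\,dt$.
For $r\le1/2$ we also have $\psi''\le4r^2$, so the Taylor remainder lies between $0$ and $2r^2\le r$.
\end{proof}

\subsection{Self-concordance for specific model classes}

\begin{prop}[Classical models]
A family is self-concordant if $p_\theta$ is a product of factors of the following kinds:
positive densities affine in $\theta$;
Gaussian densities with known covariance and mean affine in $\theta$;
Poisson probabilities with positive intensity affine in $\theta$.
\end{prop}
\begin{proof}
The negative logarithm is a convex quadratic plus a sum of terms $-\log(\text{affine})$.
\end{proof}

This includes finite and factored MDPs, linear mixtures and linear-Gaussian control.
Variational systems need a change of variables, which we give in Appendix \ref{app: var}.

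\begin{prop}[Likelihood of a variational system]
\label{prop: var}
In a variational system, given $x$, the pair $(y,f)$ is determined by $v=y+f$.
There are a vector $G_\theta(x,v)\in\Real^n$ and a symmetric $n\times n$ matrix $M_\theta(x,v)\succ0$, both affine in $\theta$, such that under $\theta$ we have $w=G_\theta(x,v)$ and $v$ has Lebesgue density
$$p_\theta(v|x)=\nu\big(G_\theta(x,v)\big)\det M_\theta(x,v).$$
In particular, the family is self-concordant when $\nu$ is Gaussian.
\end{prop}

\section{Comparing models by quadratic forms}
\label{sec: forms}

We now compare the distance between two models with a truncated quadratic form in the difference of their parameters.
The key observation is that the midpoint model must integrate to one.
Curvature pushes its density above the geometric mean of the two endpoint densities, and the room available for this is exactly $h^2$.
The argument is related to the transport proof of the Pr\'ekopa--Leindler inequality \cite{mccann}.

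\begin{lemma}[Hellinger distance controls curvature]
\label{lem: mid}
For $t\in[0,1]$, let $p_t(z)=q_t(z)e^{-\psi_z(t)}$ be probability densities, where $q_t(z)\ge0$ is log-concave in $t$ and $\psi_z$ is self-concordant.
Write $h=h(p_0,p_1)$, $\Lambda=\log(p_0/p_1)$ and $r^2=\psi_z''(0)$, and let $\Exp_0$ denote expectation under $p_0$. Then
$$\Exp_0[1\wedge\Lambda^2]\le14h^2,\qquad\Exp_0[1\wedge r^2]\le67h^2 .$$
\end{lemma}
\begin{proof}
We have $\Exp_0(1-e^{-\Lambda/2})^2\le2h^2$ and $(1-e^{-\Lambda/2})^2\ge(1\wedge\Lambda^2)/7$.
This gives the first bound.

Let $J(z)$ be the quantity in Lemma \ref{lem: seg} for $\psi_z$.
Then $p_{1/2}\ge\sqrt{p_0p_1}\,e^J$, so
$$\Exp_0[e^{-\Lambda/2}J]\le\int\sqrt{p_0p_1}\,(e^J-1)\le1-\int\sqrt{p_0p_1}=h^2.$$
Considering $|\Lambda|>1$ and $|\Lambda|\le1$ separately, Lemma \ref{lem: seg} gives
$$1\wedge r^2\le(1\wedge\Lambda^2)+32\sqrt e\;e^{-\Lambda/2}J .$$
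The second bound follows because $14+32\sqrt e<67$.
\end{proof}

\begin{prop}[Two-sided comparison]
\label{prop: compare}
In a self-concordant family, fix $\theta^*$ and let $\ell_z(\theta)=-\log L_\theta(z)$.
Put $A(z)=\nabla\ell_z(\theta^*)\nabla\ell_z(\theta^*)^T+\nabla^2\ell_z(\theta^*)$.
For every $\theta$ and $\mu$, with $z\sim P^\mu_{\theta^*}$,
$$\TV(P^\mu_\theta,P^\mu_{\theta^*})\le2\,\Exp\big[1\wedge\|\theta-\theta^*\|_{A(z)}\big],\qquad
\Exp\big[1\wedge\|\theta-\theta^*\|^2_{A(z)}\big]\le300\,h^2(P^\mu_\theta,P^\mu_{\theta^*}).$$
\end{prop}
\begin{proof}
Take $\psi_z(t)=\ell_z(\theta^*+t(\theta-\theta^*))$ and $q_t=1$ in Lemma \ref{lem: mid}, and let $g=\psi_z'(0)$.
Then $\|\theta-\theta^*\|_{A(z)}^2=g^2+r^2$.
By Lemma \ref{lem: seg}, $|\Lambda-g|\le r$ whenever $r\le1/2$.
It follows that
$$1\wedge|\Lambda|\le2\big(1\wedge\sqrt{g^2+r^2}\big),\qquad 1\wedge(g^2+r^2)\le2(1\wedge\Lambda^2)+4(1\wedge r^2),$$
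since both inequalities are trivial when $r>1/2$.
The first claim follows from $\TV=\Exp_0(1-e^{-\Lambda})_+\le\Exp_0[1\wedge|\Lambda|]$.
The second follows from Lemma \ref{lem: mid}.
\end{proof}

The matrix $A(z)$ depends on the true model and on the realized next states.
Only the analysis uses it.

\subsection{Decoupling truncated quadratic forms}

Without truncation, we could separate $\theta$ from $A$ by Cauchy--Schwarz with the second moment matrix of $\theta-\theta^*$.
With truncation we need a robust substitute.
We use the scatter functional of Kent and Tyler \cite{kent}.

\begin{lemma}[A robust ellipsoid]
\label{lem: ell}
Let $\delta\in\Real^d$ be a bounded random vector with a bounded density, and let $0<\eta<1/d$.
There is $S\succ0$ with $\Exp[1\wedge\|\delta\|_S^2]\le2\eta d$ such that, for every fixed $A\succeq0$,
$$1\wedge\alpha(A)\le\eta^{-1}\Exp[1\wedge\|\delta\|_A^2],\qquad\text{where }\alpha(A):=\|S^{-1/2}AS^{-1/2}\|_{\rm op}.$$
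\end{lemma}
\begin{proof}
We minimize $\Exp\log(1+\|\delta\|_S^2)-\eta\log\det S$ over $S\succ0$.
The assumptions give a finite $K$ with $\Exp\log\langle u,\delta\rangle^2\ge-K$ for all unit vectors $u$.
The first term is therefore at least $(\log\lambda_{\max}(S)-K)_+$.
Since $\eta d<1$, the objective tends to infinity as $\lambda_{\max}(S)\to\infty$.
It also does so when $\lambda_{\min}(S)\to0$ with $\lambda_{\max}(S)$ bounded.
Hence a minimizer exists.

With $\zeta=S^{1/2}\delta$, the first order condition is
$$\Exp\frac{\zeta\zeta^T}{1+\|\zeta\|^2}=\eta I .$$
Taking the trace and using $1\wedge x\le2x/(1+x)$ gives the first claim.
If $u$ is a leading unit eigenvector of $S^{-1/2}AS^{-1/2}$, then
$$1\wedge\|\delta\|_A^2\ge1\wedge\big(\alpha(A)\langle u,\zeta\rangle^2\big)\ge(1\wedge\alpha(A))\frac{\langle u,\zeta\rangle^2}{1+\|\zeta\|^2}.$$
Taking expectations gives the second.
\end{proof}

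\begin{prop}[Decoupling]
\label{prop: dec}
Let $(\delta,\mu)$ have any joint law with $\delta\in\Real^d$ bounded.
Given this pair, let $A\succeq0$ have a law $Q_\mu$ that depends only on $\mu$.
Let $\delta'$ be a copy of $\delta$ independent of everything else, and put $\beta_\mu(x)=\int(1\wedge\|x\|_A^2)\,Q_\mu(dA)$.
Then, for every integer $j\ge1$,
\begin{align}
\Exp[1\wedge\|\delta\|_A]&\le\sqrt{8d\,\Exp[\beta_\mu(\delta')]},\label{eq: dec1}\\
\Exp[\beta_\mu(\delta)]&\le4d\sqrt{j\,\Exp[\beta_\mu(\delta')^2]}+2^{-j}.\label{eq: dec2}
\end{align}
\end{prop}
\begin{proof}
Add independent perturbations, uniform on a small ball, to $\delta$ and $\delta'$.
By bounded convergence as the radius tends to zero, we may assume that $\delta$ has a bounded density.

Take $S$ from Lemma \ref{lem: ell}.
Since $\|\delta\|_A\le\sqrt{\alpha(A)}\|\delta\|_S\le\max\{\alpha(A),\|\delta\|_S^2\}$, we have
$$\Exp[1\wedge\|\delta\|_A]\le\eta^{-1}\Exp[\beta_\mu(\delta')]+2\eta d .$$
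Optimizing over $\eta$ gives \eqref{eq: dec1}.
If the optimal $\eta$ is at least $1/d$, the right side of \eqref{eq: dec1} exceeds one and there is nothing to prove.

For \eqref{eq: dec2}, start with $D_1=\Real^d$.
While $\Prob(\delta\in D_i)>0$, apply Lemma \ref{lem: ell} with $\eta=1/(4d)$ to the law of $\delta$ given $\delta\in D_i$, obtaining $S_i$.
Let $E_i=D_i\cap\{\|x\|_{S_i}\le1\}$ and $D_{i+1}=D_i\setminus E_i$.
Then $\Prob(\delta\in D_{i+1})\le\frac12\Prob(\delta\in D_i)$.

For $x\in E_i$ and any $A$ we have $1\wedge\|x\|_A^2\le1\wedge\alpha(A)$.
Applying the lemma and averaging over $Q_\mu$ gives $\beta_\mu(x)\le4d\,\Exp[\beta_\mu(\delta')\,|\,\delta'\in D_i]$ for each fixed $\mu$.
Therefore
\begin{align*}
\Exp[\beta_\mu(\delta)\Ind\{\delta\in E_i\}]
&\le\frac{4d}{\Prob(\delta\in D_i)}\Exp\big[\beta_\mu(\delta')\Ind\{\delta\in E_i,\ \delta'\in D_i\}\big]\\
&\le4d\sqrt{\Exp[\beta_\mu(\delta')^2\Ind\{\delta\in E_i\}]},
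\end{align*}
by Cauchy--Schwarz and $\Prob(\delta\in E_i,\delta'\in D_i)\le\Prob(\delta\in D_i)^2$.
We sum over $i\le j$ and apply Cauchy--Schwarz again, using that the $E_i$ are disjoint.
The remaining set contributes at most $2^{-j}$.
\end{proof}

\section{Analysis}

Regret arises when a sampled model is wrong about its own policy.
Learning occurs when that policy also exposes errors in other plausible models.
Following \cite{zhang,agarwal}, we compare these two quantities.

\begin{mydef}[Decoupled family]
A family is $(\Gamma,\varepsilon)$-decoupled if, for every fixed $\theta^*$ and every joint law of $(\theta,\mu)$,
$$\Exp\big[\TV(P^\mu_\theta,P^\mu_{\theta^*})\big]\le\sqrt{\Gamma\,\Exp\big[h^2(P^\mu_{\theta'},P^\mu_{\theta^*})\big]}+\varepsilon ,$$
where $\theta'$ is a copy of $\theta$ independent of $(\theta,\mu)$.
\end{mydef}

\begin{prop}[From decoupling to regret]
\label{prop: regret}
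In a $(\Gamma,\varepsilon)$-decoupled family, PSRL satisfies $\Exp[{\rm Regret}(m)]\le\sqrt{2\Gamma\iota m}+m\varepsilon$ for every prior.
\end{prop}
\begin{proof}
Let $\theta_k'$ be a further posterior sample, so that $\theta^*,\theta_k,\theta_k'$ are independent and identically distributed given $H_k$.
Put $e_k=\Exp[h^2(P^{\mu_k}_{\theta_k'},P^{\mu_k}_{\theta^*})]$.
By the posterior sampling identity \cite{orv}, decoupling given $(H_k,\theta^*)$, and Jensen's inequality,
$$\Exp[\Delta_k]=\Exp[V^{\theta_k}_{\mu_k}-V^{\theta^*}_{\mu_k}]\le\Exp[\TV(P^{\mu_k}_{\theta_k},P^{\mu_k}_{\theta^*})]\le\sqrt{\Gamma e_k}+\varepsilon .$$
By Cauchy--Schwarz it suffices to show $\sum_ke_k\le2\iota$.

Let $\hat P_k$ be the predictive law of $z_k$ given $(H_k,\mu_k)$ under the uniform prior on the cover.
If every element of the cover has zero likelihood, use any fixed element.
The quantity $e_k$ is the expected integral of the posterior variance of $\sqrt{L_{\theta^*}(z)}$.
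A variance is at most the mean squared error of any predictor, so $e_k\le2\,\Exp[h^2(P^{\mu_k}_{\theta^*},\hat P_k)]$.

Fix $\theta^*$ and a cover element $\tilde\theta$ within $1/m^2$ of it.
If the same algorithm is run in the MDP $\tilde\theta$, the chain rule gives $\sum_k\Exp_{\tilde\theta}[{\rm KL}(P^{\mu_k}_{\tilde\theta}\|\hat P_k)]\le\log N$.
The laws of the whole history under $\theta^*$ and $\tilde\theta$ differ by at most $1/m$ in total variation.
Hence
$$\sum_k\Exp_{\theta^*}[h^2(P^{\mu_k}_{\tilde\theta},\hat P_k)]\le\tfrac12\log N+1 .$$
The triangle inequality gives $h^2(P^{\mu_k}_{\theta^*},\hat P_k)\le2h^2(P^{\mu_k}_{\tilde\theta},\hat P_k)+2/m^2$.
Averaging over $\theta^*$, we obtain $\sum_ke_k\le2\log N+4+4/m\le2\iota$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Apply \eqref{eq: dec1} with $\delta=\theta-\theta^*$ and $A=A(z)$, where $z\sim P^\mu_{\theta^*}$.
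By Proposition \ref{prop: compare},
$$\Exp[\TV(P^\mu_\theta,P^\mu_{\theta^*})]\le2\sqrt{8d\cdot300\,\Exp[h^2(P^\mu_{\theta'},P^\mu_{\theta^*})]}.$$
So the family is $(9600d,0)$-decoupled.
Proposition \ref{prop: regret} completes the proof, since $\sqrt{19200}<140$.
\end{proof}

\subsection{Log-concave noise}

A log-concave density may have no curvature at all.
We will obtain curvature from a barrier function on the epigraph of its potential.
The argument uses one more feature of variational systems: the residual $G_\theta$ has the same law under $\theta$ for every $\theta$.

Let $\bar n=n\tau$.
Stack the vectors of Proposition \ref{prop: var} along a trajectory into $G_\theta(z)\in\Real^{\bar n}$, and the matrices into a block diagonal $M_\theta(z)$.
Write $\bar\nu=\nu^{\otimes\tau}=e^{-U}$, taken to be zero outside the interior of its support.
Then $L_\theta=\bar\nu(G_\theta)\det M_\theta$.

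The set $\Omega=\{(w,u):u>U(w)\}\subset\Real^{\bar n+1}$ is open and convex, and contains no line.
The density $e^{-u}\Ind_\Omega$ defines a log-concave probability measure $\pi$.
By \cite[Theorems 2.5.1 and 2.1.1]{nn}, there are a self-concordant function $F$ on $\Omega$ and a number $1\le\vartheta\le C\bar n$ such that, for all $\xi\in\Omega$ and all directions $\zeta$,
\begin{equation}
\label{eq: barrier}
\langle\nabla F(\xi),\zeta\rangle^2\le\vartheta\|\zeta\|^2_{\nabla^2F(\xi)},\qquad
\|\zeta\|_{\nabla^2F(\xi)}<1\implies\xi+\zeta\in\Omega .
\end{equation}
We add a constant so that zero is a median of $F$ under $\pi$.

\begin{lemma}[Removing a small mass]
\label{lem: tail}
If $\pi'\le\pi$ is a measure of mass $1-\epsilon$, then $|\int F\,d\pi'-\int F\,d\pi|\le\vartheta\epsilon\log(3e/\epsilon)$.
\end{lemma}
\begin{proof}
The first part of \eqref{eq: barrier} says that $e^{-F/\vartheta}$ is concave.
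Since $\pi$ is log-concave, $\Psi(t)=\pi(e^{-F/\vartheta}\ge t)$ is log-concave on $[0,\infty)$.
We have $\Psi(0)=1$, $\Psi(1)\ge1/2$ and $\Psi(2)\le1/2$.
Thus $\Psi(t)\ge2^{-t}\ge1-t$ for $t\le1$, and $\Psi(t)\le2^{-t/2}$ for $t\ge2$.
In particular $\Psi(t)\le2/t$ for all $t\ge1$.
It follows that $\pi(|F|>\vartheta x)\le3e^{-x}$ for $x\ge0$, and so
$$\int|F|\,d(\pi-\pi')\le\vartheta\int_0^\infty(\epsilon\wedge3e^{-x})\,dx=\vartheta\epsilon\log(3e/\epsilon).\qedhere$$
\end{proof}

We now add an unobserved coordinate $u$ to the trajectory. Define
$$\xi_\theta=(G_\theta(z),u),\qquad\tilde L_\theta(z,u)=e^{-u}\Ind\{\xi_\theta\in\Omega\}\det M_\theta(z).$$
The density $\tilde L_\theta$ has marginal $L_\theta$, and under it $\xi_\theta\sim\pi$ for every $\theta$ and every policy.
For fixed $\theta^*$, put
$$r=\big\|M_{\theta^*}^{-1/2}(M_\theta-M_{\theta^*})M_{\theta^*}^{-1/2}\big\|_{\rm Frob},\qquad b=\|\xi_\theta-\xi_{\theta^*}\|_{\nabla^2F(\xi_{\theta^*})}.$$
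Both $r^2$ and $b^2$ are quadratic forms in $\theta-\theta^*$, with matrices determined by $(z,u)$.
The first is the Hessian form of $-\log\det M_\theta$ at $\theta^*$.

\begin{prop}[Two-sided comparison for log-concave noise]
\label{prop: lc}
Fix $\mu$, let $\TV$ and $h$ be the distances between $P^\mu_\theta$ and $P^\mu_{\theta^*}$, and take expectations under $\tilde L_{\theta^*}$. Then
\begin{align}
\TV&\le\Exp[1\wedge b^2]+2\sqrt{\bar n}\,\Exp[1\wedge r],\label{eq: lc1}\\
\Exp[1\wedge r^2]&\le67h^2,\label{eq: lc2}\\
\Exp[1\wedge b^2]&\le65\vartheta\big(18\sqrt{\bar n}\,h\log(3m)+1/m\big).\label{eq: lc3}
\end{align}
\end{prop}
\begin{proof}
We use the subscripts $0,\frac12,1$ for $\theta^*$, the midpoint and $\theta$.
Inequality \eqref{eq: lc2} is Lemma \ref{lem: mid} with $q_t=\bar\nu(G_t)$ and $\psi(t)=-\log\det M_t$.

Let $\kappa=\log(\det M_1/\det M_0)=\sum_i\log(1+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of the matrix defining $r$.
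If $r\le1/2$, then $|\kappa|\le2\sum_i|\lambda_i|\le2\sqrt{\bar n}\,r$.
In all cases, therefore,
\begin{equation}
\label{eq: kappa}
1\wedge|\kappa|\le2\sqrt{\bar n}\,(1\wedge r).
\end{equation}

Let $q=\tilde L_0\wedge\tilde L_1$ and let $1-\epsilon$ be its mass. Then
$$\TV\le\epsilon=\Exp\big(1-\Ind\{\xi_1\in\Omega\}e^\kappa\big)_+\le\Prob(\xi_1\notin\Omega)+\Exp[1\wedge|\kappa|].$$
By \eqref{eq: barrier}, $\xi_1\notin\Omega$ forces $b\ge1$.
Together with \eqref{eq: kappa} this proves \eqref{eq: lc1}.

Next we bound $\epsilon$ by $h$. Integrating out $u$ gives
$$\int q\,du=\big(\bar\nu(G_0)\wedge\bar\nu(G_1)\big)(\det M_0\wedge\det M_1)\ge(L_0\wedge L_1)e^{-|\kappa|}.$$
Hence, by \eqref{eq: lc2} and \eqref{eq: kappa},
\begin{equation}
\label{eq: eps}
\epsilon\le\TV+\Exp[1\wedge|\kappa|]\le\sqrt2\,h+2\sqrt{67\bar n}\,h\le18\sqrt{\bar n}\,h .
\end{equation}

Convexity of $\Omega$ and log-concavity of the determinant give $q\le\tilde L_{1/2}$.
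For each $t\in\{0,\frac12,1\}$, the image of $q$ under $\xi_t$ is therefore a measure below $\pi$ of mass $1-\epsilon$.
We apply Lemma \ref{lem: seg} to $F$ on the segment from $\xi_0$ to $\xi_1$, and Lemma \ref{lem: tail} to each of the three images:
$$\frac1{32}\int(1\wedge b^2)\,q\le\int\Big(\tfrac12F(\xi_0)+\tfrac12F(\xi_1)-F(\xi_{1/2})\Big)q\le2\vartheta\epsilon\log(3e/\epsilon).$$
Since $\tilde L_0-q$ has mass $\epsilon$, we get $\Exp[1\wedge b^2]\le65\vartheta\epsilon\log(3e/\epsilon)$.
Finally $\epsilon\log(3e/\epsilon)\le\epsilon\log(3m)+1/m$, and \eqref{eq: eps} gives \eqref{eq: lc3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: lc}]
Average \eqref{eq: lc1} over a joint law of $(\theta,\mu)$, and write $e=\Exp[h^2(P^\mu_{\theta'},P^\mu_{\theta^*})]$.
Bound the first term by \eqref{eq: dec2} and \eqref{eq: lc3}, with $j=\lceil\log_2m\rceil$.
Bound the second by \eqref{eq: dec1} and \eqref{eq: lc2}.
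This gives
$$\Exp[\TV]\le260\,d\,\vartheta\sqrt j\,\Big(18\sqrt{\bar n\,e}\,\log(3m)+\frac1m\Big)+\frac1m+2\sqrt{536\,\bar n\,d\,e}.$$
The family is therefore decoupled with $\Gamma=Cd^2\bar n^3\log^3m$ and $\varepsilon=Cd\bar n\sqrt{\log m}/m$.
Proposition \ref{prop: regret} completes the proof.
\end{proof}

\section{Conclusion}

A linear prediction of the next state is not needed for efficient exploration.
It is enough that the unknown parameters enter linearly into a convex energy, that the forcing is log-concave and that the reaction forces are observed.
With Gaussian forcing such systems have the same worst-case regret as linear bandits, up to a logarithm, although their eluder dimension can be exponential.

Several limitations remain.
We assume exact state measurements, a known noise law and a known nonsmooth potential $\Phi$.
The dependence on $d$ in Theorem \ref{thm: main} is optimal over all self-concordant families, but specialized analyses do better for some, such as finite MDPs \cite{goo}.
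We do not know whether the extra polynomial factors in Theorem \ref{thm: lc} are necessary.
Finally, our bounds compare the agent with its planner and do not make planning itself easier.

\appendix

\section{Variational systems}
\label{app: var}

We use Minty's parameterization of the graph of $\partial\Phi$ \cite{minty}.
The resulting likelihood has the same form as those used to fit monotone transport maps, whose convexity is well known \cite{marzouk}.

\begin{proof}[Proof of Proposition \ref{prop: var}]
Fix $x$ and let $\Pi(v)=\arg\min_y\{\Phi(y)+\frac12\|y-v\|^2\}$.
Then $f\in\partial\Phi(y)$ if and only if $y=\Pi(v)$ and $f=v-\Pi(v)$ for $v=y+f$.
Define
$$G_\theta(v)=\nabla\Ec_\theta(\Pi(v))+v-\Pi(v).$$
The optimality condition $w-\nabla\Ec_\theta(y)\in\partial\Phi(y)$ becomes $G_\theta(v)=w$.
By strong convexity this has exactly one solution for each $w$.
Thus $G_\theta$ is a locally Lipschitz bijection of $\Real^n$.
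By the area formula, $v$ has density $\nu(G_\theta(v))\,|\det DG_\theta(v)|$.

The map $\Pi$ is $1$-Lipschitz and is the gradient of a convex function.
Outside a null set that does not depend on $\theta$, it has a symmetric derivative $0\preceq D\preceq I$.
We set $D=I$ on that null set.
With $Q_\theta=\nabla^2\Ec_\theta(\Pi(v))$, the chain rule gives $DG_\theta=I+(Q_\theta-I)D$ almost everywhere.
Since $\det(I+XY)=\det(I+YX)$, its determinant equals that of
$$M_\theta:=D^{1/2}Q_\theta D^{1/2}+I-D .$$
This matrix is symmetric and affine in $\theta$.
If $Q_\theta\succeq\gamma I$ with $\gamma>0$, then $M_\theta\succeq(1\wedge\gamma)I$.
For Gaussian $\nu$, the function $-\log p_\theta$ is a convex quadratic minus $\log\det M_\theta$, and so is self-concordant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: var}]
It remains to bound $\iota$.
Let $u=G_{\theta'}-G_\theta$ and $X=M_\theta^{-1/2}(M_{\theta'}-M_\theta)M_\theta^{-1/2}$.
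The hypotheses and $D^{1/2}Q_\theta D^{1/2}\preceq M_\theta$ show that $(\Exp_\theta\|u\|^2)^{1/2}$ and $\|X\|_{\rm op}$ are at most $B\|\theta'-\theta\|$.

Apply Proposition \ref{prop: compare} to one transition.
There $g=\langle w,u\rangle-{\rm tr}X$ and $r^2=\|u\|^2+\|X\|_{\rm Frob}^2$.
The one-step total variation is therefore at most $2\,\Exp_\theta[|g|+r]\le8nB\|\theta'-\theta\|$.
By coupling, the distance between trajectory laws is at most $\tau$ times this.
A volume argument gives $N\le(1+16Bn\tau m^2)^d$.
\end{proof}

\section{Lower bounds}

We prove Theorem \ref{thm: lower}.
In each example we rescale $\Theta$ into the unit ball when applying Corollary \ref{cor: var}, which multiplies $B$ by at most $2\sqrt d$.

\subsection{The rate $d\sqrt m$}

Let $y=\langle\theta,a\rangle+w$ with $a\in[-1,1]^d$, $\Theta=(-2,2)^d$ and $R=\Ind\{y>0\}$.
By \cite[Theorem 24.1]{ls}, for every algorithm there is $\theta^*\in\{\pm m^{-1/2}\}^d$ for which the expected regret in the linear reward $\langle\theta^*,a\rangle$ is at least $e^{-2}d\sqrt m/8$.
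When $m\ge d^2$ we have $|\langle\theta^*,a\rangle|\le1$.
The mean of $R$ is the standard normal distribution function at $\langle\theta^*,a\rangle$, and this function has slope at least $0.24$ on $[-1,1]$.
This proves (a).

\subsection{A chain of springs}

Recall from \cite{ovr} that the eluder dimension at precision $\epsilon$ is the greatest length of a sequence $x_1,x_2,\dots$ with the following property, for some $\epsilon'\ge\epsilon$.
For each $i$ there are two functions in the class whose squared distances at $x_1,\dots,x_{i-1}$ sum to at most $\epsilon'^2$, and whose distance at $x_i$ exceeds $\epsilon'$.

Take $n=d$, $\Phi=0$ and $\Theta=(0,1)^{d-1}\times(1,2)$.
An action $a\subseteq\{1,\dots,d-1\}$ selects which nodes are anchored, and a unit force pulls on the first node:
$$\Ec_\theta(a,y)=\frac12\sum_{i<d}(y_i-y_{i+1})^2+\frac12\sum_{i\le d}k_iy_i^2-y_1,\qquad k_i=\theta_i\Ind\{i\in a\}\ \ (i<d),\quad k_d=\theta_d .$$
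The Hessian $Q$ satisfies $d^{-2}I\preceq Q\preceq6I$.
The lower bound holds because $y_i^2\le d\,(y_d^2+\sum_{l<d}(y_l-y_{l+1})^2)$.
Since $y=Q^{-1}(e_1+w)$, the constant $B$ is polynomial in $d$.
The mean $\bar y=Q^{-1}e_1$ is continuous on the closure of $\Theta$.
The final comparisons below are strict, so we may use parameters on the boundary.

Let $t_0=1$ and $t_i=\bar y_i-\bar y_{i+1}$ for $1\le i<d$.
The equation $Q\bar y=e_1$ reads $t_{d-1}=k_d\bar y_d$ and $t_{i-1}=t_i+k_i\bar y_i$ for $i<d$.
By backward induction all the $t_i$ and $\bar y_i$ have the sign of $\bar y_d$, which is positive because $t_0=1$.
Thus $\bar y_i\ge t_i$, so that $t_{i-1}\ge(1+k_i)t_i$ and
$$\bar y_d\le\prod_{i<d}(1+k_i)^{-1}.$$

To each action $a$ we attach two models.
Both have $\theta_i=\Ind\{i\notin a\}$ for $i<d$, and they have $\theta_d=1$ and $\theta_d=2$ respectively.
At the action $a$ their values of $\bar y_d$ are $1$ and $1/2$.
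At another action $a'$ their means satisfy
$$\|\bar y^{(1)}-\bar y^{(2)}\|=\|Q_{(2)}^{-1}e_d\|\;\bar y_d^{(1)}\le d^2\,2^{-|a'\setminus a|}.$$

For independent uniform subsets, Hoeffding's inequality gives $\Prob(|a'\setminus a|<(d-1)/8)\le e^{-(d-1)/32}$.
By a union bound there are $K=\lfloor e^{(d-1)/64}\rfloor$ actions with $|a'\setminus a|\ge(d-1)/8$ for every ordered pair of distinct members.
For the two models attached to any one of these actions, the squared distances at all the others sum to at most $Kd^4\,4^{-(d-1)/8}$.
This is less than $1/9$ for large $d$.
The distance at the action itself is at least $1/2$.
Taking $\epsilon'=1/3$ proves (b).
The same sequence works for the scalar class given by the coordinate $\bar y_d$.

\subsection{Hidden contact forces}

Take $n=1$, $a\in\{\pm1\}^d$, $\Theta=(-2,2)^d$ and $\Ec_\theta=\frac12y^2-(\langle\theta,a\rangle-d/2)y$.
Let $\Phi$ enforce $y\ge0$, so that
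$$y=(\langle\theta,a\rangle-d/2+w)_+ .$$
Let $R=\Ind\{y>0\}$ and let $\theta^*$ be uniform on $\{\pm1\}^d$.
This is a version of the rectified linear bandit of \cite{dong}.
The action $a=\theta^*$ has value at least $1/2$.

Fix the internal randomness of an algorithm that sees only $y$, and let $a_1,\dots,a_m$ be its actions when every observation is zero.
It earns a reward only if $\langle\theta^*,a_k\rangle+w_k>d/2$ for some $k\le m$.
Each of these variables is sub-Gaussian with variance proxy $d+1$, so this event has probability at most $me^{-d^2/(8d+8)}\le me^{-d/16}\le1/4$.
The expected total reward is therefore at most $m/4$, which proves (c).

\section{An optimistic variant}
\label{app: opt}

We adapt the optimistic sampler of \cite{zhang,agarwal}.
Assume that the planner is optimal, and write $V(\theta)=V^\theta_{\mu^\theta}$.
In episode $k$, draw $\theta_k$ from the cover with probability proportional to
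$$e^{\gamma(k-1)V(\theta)}\prod_{i<k}\sqrt{L_\theta(z_i)},$$
choosing arbitrarily if all weights vanish, and run $\mu_k=\mu^{\theta_k}$.

\begin{prop}[Regret for every fixed model]
Suppose that the family is $(\Gamma,\varepsilon)$-decoupled with $\Gamma\ge4$, and let $\gamma=1\wedge\sqrt{\iota/(\Gamma m)}$.
Then for every $\theta^*\in\Theta$ the expected regret is at most $2\sqrt{\Gamma\iota m}+m\varepsilon+3$.
\end{prop}
\begin{proof}
We may assume $\iota\le\Gamma m$, since the bound is otherwise trivial.
Suppose first that $\theta^*$ lies in the cover.
Put $D(\theta)=V(\theta)-V(\theta^*)$ and
$$W_k=\sum_\theta e^{\gamma kD(\theta)}\prod_{i\le k}\sqrt{L_\theta(z_i)/L_{\theta^*}(z_i)},$$
where the sum is over the cover.
Then $W_0=N$ and $W_m\ge1$.
Let $\theta_k'$ be a second draw from the sampling distribution, and let $h_k=h(P^{\mu_k}_{\theta_k'},P^{\mu_k}_{\theta^*})$.
Using $\log x\le x-1$ and $|\gamma D|\le1$,
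$$\Exp\log\frac{W_k}{W_{k-1}}\le\Exp\big[e^{\gamma D(\theta_k')}(1-h_k^2)\big]-1\le\gamma\,\Exp[D(\theta_k)]+\gamma^2-\tfrac13\Exp[h_k^2].$$
Decoupling and the inequality of arithmetic and geometric means give
$$\Exp[\Delta_k]\le-\Exp[D(\theta_k)]+\frac{\Exp[h_k^2]}{3\gamma}+\frac{3\gamma\Gamma}4+\varepsilon .$$
Summing both displays over $k$ bounds the expected regret by
$$\frac{\log N}\gamma+m\gamma\Big(1+\frac{3\Gamma}4\Big)+m\varepsilon\le2\sqrt{\Gamma\iota m}+m\varepsilon .$$

For general $\theta^*$, pass to a cover element within $1/m^2$.
This changes the regret of each policy by at most $2/m^2$, and the law of the history by at most $1/m$ in total variation.
The expected regret therefore changes by at most $3$.
\end{proof}

\end{document}
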